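# On the Number of Exchanges Needed to Find a Stationary Point of the Sum of a Convex Function and a Concave Function

Claude

*Autonomous unpublished manuscript*

A convex function and a concave function of $n$ variables are held by two solvers, which have unlimited computing power and exchange messages of at most $b$ bits. Both functions are $G$-Lipschitz, the convex subproblems have solutions in the unit ball, and the initial gap of the sum is at most $\Delta$. Put $N=\Delta/\varepsilon$ and $\kappa=G/\varepsilon$. The classical descent scheme finds an $\varepsilon$-inf-stationary point with $O(N)$ short messages. We prove that if $n\ge5$, $N^2\le\kappa$ and $bN\le\kappa^{cn}$, then every randomized method needs at least $cN/(1+n^{-1}\log bN)-2$ messages, even to find an $\varepsilon$-critical point. In this range at most a factor of order $\log\kappa$ can therefore be saved, although one message of length $\kappa^{Cn}$ solves the problem globally. A new method shows that the logarithmic saving is real: for fixed $n\ge5$, $N\ge\log\kappa$ and $N^{Cn^2}\le b\le\kappa^c$, the optimal number of messages has order $N/\log b$, up to an additive constant.

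*Key words:* Quasidifferentiable Functions, DC Programming, $\varepsilon$-Subdifferential, Decomposition Methods, Communication Complexity.

## 1. Introduction

Let $f=f_1+f_2$, where $f_1$ is convex, $f_2$ is concave and both are finite on $E_n$. Write $h=-f_2$. Following Polyakova [13], call $x$ an *$\varepsilon$-inf-stationary* point if

$$\partial h(x)\subset\partial_\varepsilon f_1(x). \tag{1}$$

Call $x$ *$\varepsilon$-critical* if the two sets in (1) merely intersect. It is shown in [13] that the residual in (1) tends to zero along the $\varepsilon$-steepest-descent method when the initial level set is bounded.

That method, like the DC algorithm [12], applies convex analysis to each summand separately and then combines the results. These operations are not local, since $\partial_\varepsilon f_1(x)$ depends on $f_1$ far from $x$. Lower bounds for local oracles therefore leave a basic question open. Can stronger operations on the separate summands, such as conjugation or the global solution of model problems, substantially reduce the number of iterations?

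We allow all such operations. Solver I knows $f_1$ and solver II knows $f_2$. They compute without restriction, may share random bits, and take turns sending messages of at most $b$ bits. Finally one of them names a point. We consider the pairs satisfying three conditions, where $S$ is the unit ball:

* $f_1$ and $f_2$ are $G$-Lipschitz;
* for each subgradient $w$ of $h$, the function $f_1-\langle w,\cdot\rangle$ attains its minimum over $E_n$ in $S$;
* $f(0)-\inf f\le\Delta$.

Put $N=\Delta/\varepsilon$ and $\kappa=G/\varepsilon$, and assume $N,\kappa\ge2$. Let $R(b)$ be the least number of messages with which an $\varepsilon$-inf-stationary point can be found, with probability at least $2/3$, for every such pair. Let $R_0(b)\le R(b)$ be the corresponding number for $\varepsilon$-critical points. Throughout, $\log=\log_2$, and $c,C$ denote positive absolute constants.

For $w\in\operatorname{dom}h^*$ put

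$$l_w(x)=\langle w,x\rangle-h^*(w),\qquad \Phi(x,w)=f_1(x)-l_w(x).$$

Then $\Phi(x,w)\ge f(x)$, with equality exactly when $w\in\partial h(x)$. We first record what the standard arguments give.

**Theorem 1.** *If $b\ge Cn\log\kappa$, then $R(b)\le3N+2$. If $b\ge\kappa^{Cn}$, then $R(b)\le1$.*

**Proof.** We describe a two-message *test* at a point $x\in S$ known to II. Solver II chooses a differentiability point $\tilde x$ of $h$ within $\varepsilon/(100G)$ of $x$, such that $\nabla h(\tilde x)$ is within $\varepsilon/100$ of some $w^*\in\partial h(x)$. It rounds $x$ and $w^*$ to points $\hat x\in S$ and $\hat w$ of fixed nets with these accuracies, and sends them using $Cn\log\kappa$ bits.

Solver I maximizes $f_1(\hat x)-f_1(y)-\langle\hat w,\hat x-y\rangle$ over $y$ in the net of $S$. The approximation errors total at most $\varepsilon/10$. If the maximum is at most $0.9\varepsilon$, then $\tilde x$ satisfies (1), and I says so. Otherwise I sends the maximizer $y$, which satisfies

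$$f(y)\le\Phi(y,w^*)\le f(x)-3\varepsilon/4 . \tag{2}$$

Start at $0$ and repeat with $y$ in place of $x$. At most $4N/3$ tests fail, which proves the first assertion.

For the second, I sends the values of $f_1-f_1(0)$, to accuracy $\varepsilon/8$, on an $\varepsilon/(8G)$-net of $S$. Since $\inf f=\min_S f$, solver II can find $x$ with $f(x)\le\inf f+\varepsilon$. Such a point satisfies (1), because $\Phi(x,w)-\Phi(y,w)\le f(x)-f(y)$ for $w\in\partial h(x)$. ∎

Our main result, Theorem 4, shows that there is little between these two extremes. If $n\ge5$, $N^2\le\kappa$ and $bN\le\kappa^{cn}$, then

$$R_0(b)+2\ \ge\ \frac{cN}{1+n^{-1}\log(bN)} . \tag{3}$$

Section 2 gives a method which does save a logarithmic factor. Section 3 treats a finite auxiliary problem, and Section 4 reduces it to ours.

Worst-case rates of the DC algorithm itself are studied in [1, 8]. Lower bounds for local oracles on smooth functions are given in [5] and, in fixed dimension, in [11, 15]. The two-solver model comes from [14], where both summands are convex and cutting planes need only $O(n\log\kappa)$ exchanges. The closest results known to us concern distributed minimization [2], local search [3] and potential games [4]. They bound the total number of bits. In (3), a single message may be far longer than the entire conversation of the descent method in Theorem 1.

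## 2. A method with fewer exchanges

The method uses a logarithmic penalty in the manner of Ekeland's principle. Each cycle either stops, or decreases $f$ by a large amount, or greatly reduces the volume of an approximate subdifferential of $h$.

Fix $t\ge\log N$ and put

$$Z=2^t\Delta,\qquad \theta=\frac{2^{-7nt}}{9n\,4^t},\qquad \psi(u)=\frac\varepsilon4\ln\Bigl(1+\frac u\Delta\Bigr).$$

A cycle begins at a point $x_0\in S$ known to both solvers, with $f(x_0)\le f(0)$. Initially $x_0=0$. Define

$$d(w)=h(x_0)-l_w(x_0),\qquad K=\{w\mid d(w)\le Z\},\qquad Q=K-K+\varepsilon S,$$

$$\Psi(x,w)=\Phi(x,w)+\psi(d(w)).$$

*Step 1.* Solver II chooses a finite set $W\subset K$ containing a subgradient of $h$ at $x_0$. It is chosen so that each $w\in K$ has a neighbour $\hat w\in W$ with

$$w-\hat w\in\theta Q,\qquad |d(w)-d(\hat w)|\le\varepsilon/100 .$$

By a packing argument, $1+(3/\theta)^n(1+100Z/\varepsilon)$ points suffice. Solver II sends the rounded pairs $(w,d(w))$, $w\in W$.

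*Step 2.* Solver I can now evaluate $\Psi$ on $S\times W$, up to an additive constant and a rounding error. It sends a net point $x$ which minimizes $\min_{w\in W}\Psi(\cdot,w)$ over $S$ to within $\varepsilon/100$.

*Step 3.* Solver II finds a minimizer $w_1$ of $\Psi(x,\cdot)$ over all of $\operatorname{dom}h^*$. It puts

$$d^*=d(w_1),\qquad \delta=\psi'(d^*)=\frac{\varepsilon}{4(\Delta+d^*)},\qquad x'=\frac{x+\delta x_0}{1+\delta},$$

and the solvers perform the test at $x'$. If it succeeds, they stop.

*Step 4.* Otherwise the test returns $y$. With its next message, II announces the power of two $\mu\in(\delta/2,\delta]$. The next cycle begins at $x_1=(1-\mu)y+\mu x_0$.

**Theorem 2.** *If $t\ge\log N$ and $b\ge2^{Cn^2t}\log\kappa$, then*

$$R(b)\le4+4(48N+\log3\kappa)/t .$$

**Proof.** *Descent.* The minimizer $w_1$ exists because $h^*$ is lower semicontinuous and has bounded domain. For $w\in\operatorname{dom}h^*$, the function $l_{(1-\lambda)w_1+\lambda w}$ majorizes $(1-\lambda)l_{w_1}+\lambda l_w$. Minimality of $w_1$ therefore gives, as $\lambda\downarrow0$,

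$$(l_w-l_{w_1})(x)+\delta(l_w-l_{w_1})(x_0)\le0 .$$

Thus $w_1\in\partial h(x')$. Equality holds here for every $w\in\partial h(x')$. By strict concavity of $\psi$, every such $w$ also minimizes $\Psi(x,\cdot)$ and has $d(w)=d^*$. This applies to the vector $w^*$ of the test, and by Step 2,

$$\Psi(x,w^*)\le\min_{S\times W}\Psi+\varepsilon/100\le f(x_0)+\varepsilon/100 . \tag{4}$$

For any $v$ we have $\Phi(x_0,w^*)-\Phi(v,w^*)\le d^*+\Delta$. By convexity, moving $v$ a fraction at most $\delta$ of the way to $x_0$ increases $\Phi(v,w^*)$ by at most $\varepsilon/4$. In particular $f(x')\le\Phi(x,w^*)+\varepsilon/4$. If the test fails, (2) and (4) now give

$$\Phi(y,w^*)\le\Phi(x,w^*)-\varepsilon/2\le f(x_0),\qquad f(x_1)\le f(x_0)-\psi(d^*). \tag{5}$$

*Volume.* Let $K_1,Q_1$ be the sets belonging to $x_1$. For $w\in K_1$, the affine function $u=l_w-l_{w^*}$ satisfies

$$u(x_0)\le d^*\le\frac{\varepsilon}{4\mu},\qquad u(y)\le\Phi(y,w^*)-f(y)\le\Delta,\qquad u(x_1)\ge-Z .$$

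Since $\mu\le1/8$, it follows that $|u(x_0)|,|u(y)|\le2Z/\mu$. Hence $d(w)=d^*-u(x_0)\le\rho Z$, where $\rho=3/\mu$. The function $d$ is convex with minimum zero, so

$$Q_1\subset\rho\,\{q\in Q\mid |\langle q,y-x_0\rangle|\le3Z\}. \tag{6}$$

Put $\pi=(f(x_0)-f(x_1))/\varepsilon$. By (5), $\rho\le24Ne^{4\pi}$, and so $\log\rho\le6t+6\pi$. We claim that

$$\log\operatorname{vol}Q_1-\log\operatorname{vol}Q\le n(48\pi-t). \tag{7}$$

If $d^*>Z$, then $\pi\ge t/6$ by (5), and (7) follows from $Q_1\subset\rho Q$.

If $d^*\le Z$, let $\hat w\in W$ be the neighbour of $w^*$. By (4) and (5), $\Psi(y,\hat w)\ge\Psi(y,w^*)+0.49\varepsilon$, whence $\langle w^*-\hat w,y-x_0\rangle\ge\varepsilon/3$. The maximum of $\langle\cdot,y-x_0\rangle$ on $Q$ is therefore at least $\varepsilon/(3\theta)$.

A central slab of relative width $a$ contains at most a fraction $na$ of the volume of a symmetric convex body. Indeed, the central section is the largest, and the body contains a double cone over it. In (6) this fraction is at most $9nZ\theta/\varepsilon\le2^{-7nt}$, which proves (7).

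*Counting.* We always have $\varepsilon S\subset Q\subset3GS$, and the numbers $\pi$ sum to at most $N$. By (7), at most $(48N+\log3\kappa)/t$ cycles fail. Each cycle uses four messages. Finally, $|W|\le2^{Cn^2t}$, each pair in Step 1 takes $C(n\log\kappa+t)$ bits, and the exponent of $\mu$ is $O(N)$. ∎

## 3. An auxiliary problem

We use a hidden form of pointer chasing [10]. Fix integers $B\ge8$, $1\le T\le B$ and $L\ge1$. Put $M=4B^2$, and take a prime $q$ with $M^2<q\le2M^2$. A *cell* is a pair $i=(\nu,k)$, with row $\nu\in\{1,\dots,T\}$ and column $k\in\{1,\dots,M\}$. There are at most $q$ cells.

Let $k_\nu=1$ for $\nu\le1$, and let $k_2,\dots,k_{T+1}$ be independent uniform columns. Encode pairs of columns by nonzero elements of $\mathbb F_q$. In the cell $i=(\nu,k_\nu)$, let $z_i$ encode the *forward pointer* $k_{\nu+1}$ and the *backward pointer* $k_{\nu-L}$. In all other cells let $z_i=0$.

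Solver I receives a table $(\alpha_i)$ and solver II a table $(\beta_i)$. The entries lie in $\mathbb F_q^{100}$ and are uniform subject to $\langle\alpha_i,\beta_i\rangle=z_i$ for all $i$.

**Theorem 3.** *After fewer than $T$ messages of at most $B$ bits each, any function of the messages equals $k_{T+1}$ with probability less than $1/2$.*

The proof adapts the simulation technique of [6, 7] from bits to entries in a large field.

**Proof.** We may assume that the solvers are deterministic. We simulate them by a procedure which reads one batch of entries of $z$ per message.

The procedure keeps the set $F$ of unread cells and two sets of tables, $X$ for the next speaker and $Y$ for the listener. All pairs in $X\times Y$ agree with the messages so far and with the entries already read. Call a set of tables *$\gamma$-dense* if its uniform element takes any prescribed values on any $J\subset F$ with probability at most $q^{-\gamma|J|}$. We maintain that $X$ is 40-dense and $Y$ is 90-dense. Initially both contain all tables.

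*A Fourier estimate.* For disjoint $U,K\subset F$ with $U\ne\emptyset$, for $\lambda\in(\mathbb F_q\setminus\{0\})^U$ and for values $v$ on $K$, put

$$a(x;\lambda,v)=\mathbb E_{y\in Y}\Bigl[\mathbf 1\{y_K=v\}\,\chi\Bigl(\sum_{i\in U}\lambda_i\langle x_i,y_i\rangle\Bigr)\Bigr],$$

where $\chi$ is a nontrivial additive character. Parseval's identity and the density conditions give

$$\mathbb E_{x\in X}\sum_v|a|^2\le q^{-40|U|}q^{100|U|}q^{-90(|U|+|K|)}=q^{-30|U|-90|K|}. \tag{8}$$

Call $x$ *safe* if $|a|\le q^{-10|U|-40|K|}$ for all $U,K,\lambda,v$. There are at most $q^{2u}$ pairs $(U,\lambda)$ with $|U|=u$, and at most $q^k$ sets $K$ of size $k$. By Markov's inequality, the unsafe fraction of $X$ is at most $\eta=2q^{-8}$.

For safe $x$, disjoint $J,K\subset F$ and any $\zeta\in\mathbb F_q^J$, Fourier inversion gives

$$\Bigl|q^{|J|}\Pr_y\bigl[y_K=v,\ \langle x_i,y_i\rangle=\zeta_i\ \forall i\in J\bigr]-\Pr_y[y_K=v]\Bigr|\le\eta q^{-40|K|}. \tag{9}$$

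Thus imposing these equations on $Y$ leaves a fraction at least $q^{-2|J|}$ of it, and what remains is 40-dense on $F\setminus J$.

*One step.* Divide the safe elements of $X$ into classes according to the message they send. Partition each class as follows. In its current remainder $X'$, take a maximal set $J\subset F$, possibly empty, on which some values occur with probability at least $q^{-90|J|}$. Remove the tables with these values as one part, and repeat. By maximality, each part is 90-dense on $F\setminus J$.

Choose one of all the parts, with probability proportional to its size, and replace $X$ by it. Read $z_J$, impose $\langle x_i,y_i\rangle=z_i$ for $i\in J$ on $Y$, and delete $J$ from $F$. The density conditions now hold with the roles exchanged.

*Accuracy.* Fix $z$, and follow the parts containing the real tables. Given the past, these tables are uniform among the pairs in $X\times Y$ consistent with $z$. The speaker's table thus has density proportional to

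$$p(x)=q^{|F|}\Pr_y[\langle x_i,y_i\rangle=z_i\ \forall i\in F].$$

Fourier inversion and (8) with $K=\emptyset$ give $\mathbb E|p-1|\le\eta$. Its law is therefore within $2\eta$, in total variation, of the uniform law on the safe elements. The real and simulated conversations consequently differ by at most $2T\eta$.

*Number of entries read.* Consider the sum, over the two sets, of

$$100|F|+\log_q\max_v\Pr[\text{the table equals }v\text{ on }F].$$

This sum is nonnegative and initially zero. Let $r=|X'|/|X|$, where $X'$ is the remainder from which the chosen part was removed. In one step the speaker's term increases by at most $\log_q(1/r)-10|J|$, and the listener's by at most $2|J|$.

There are at most $2^{B+1}$ classes, so $\Pr[r\le u]\le2^{B+2}u$ and $\mathbb E\log(1/r)\le B+4$. Hence $m$ steps read at most $m(B+4)/8\le mB$ entries on average, whatever answers are received.

*Conclusion.* Let $m<T$. Modify the run by answering zero, in batch $j$, for all cells in rows beyond $j$. In the modified run, batch $j$ is independent of $k_\nu$ for $\nu>j$, and the final answer is independent of $k_{T+1}$. The two runs coincide unless some batch $j$ contains a cell $(\nu,k_\nu)$ with $\nu>j$, which has probability at most $mB/M$. The probability of success is thus at most $(mB+1)/M+2T\eta<1/2$. ∎

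## 4. The lower bound

**Theorem 4.** *There is an absolute constant $c>0$ such that (3) holds whenever $n\ge5$, $N^2\le\kappa$ and $bN\le\kappa^{cn}$.*

In the construction, a point stores two consecutive portions of the chain in its digits. The convex summand confines the digits to those consistent with the first table. The concave summand rewards writing the next portion, one digit at a time, in agreement with the second table. A clock coordinate is driven forward near the chain and backward elsewhere. This last device follows the path embeddings of [4, 9].

**Proof.** Put

$$D=10^5,\qquad\Lambda=225D^2,\qquad\Gamma=50\Lambda,\qquad H=(100\Lambda)^2,\qquad s=1+n^{-1}\log(bN).$$

By decreasing $c$, we may assume that $N/s$, and hence $N$ and $\kappa$, exceed any given absolute constant. We use the problem of Section 3 with $B=\lceil8bN\rceil$.

*Parameters.* Let $m=\lfloor(n-3)/2\rfloor\ge n/6$. Take as alphabet a maximal $1/4$-separated subset of the unit ball of $E_m$ containing $0$. It has at least $2^m$ nonzero letters.

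A *record* $(i,u,v)$ consists of a cell and two vectors of $\mathbb F_q^{100}$. Write its three fields in this order, each with a fixed number of nonzero letters. This takes $s_0\le Cs$ letters. Put

$$r=\Bigl\lceil\frac{\log N}{2\log D}\Bigr\rceil,\qquad L=\Bigl\lceil\frac r{10s_0}\Bigr\rceil,\qquad \ell=Ls_0,\qquad J=\ell+r,$$

$$\bar e=\Bigl\lfloor\frac N{40\Gamma J}\Bigr\rfloor,\qquad T=L\bar e,\qquad t_e=2Je,\qquad \bar t=2J\bar e .$$

For small $c$ our assumptions give

$$\bar e\ge2,\qquad J\ge H,\qquad D^{2\ell}\le\kappa^{1/4},\qquad \bar t\le\frac N{20\Gamma},\qquad \frac N{880\Gamma s_0}\le T\le B. \tag{10}$$

*Words.* For $1\le e\le\bar e$, a *word of block $e$* consists of $L$ records in rows $(e-1)L+1,\dots,eL$, followed by $r$ zero letters. Positions in the $u$-fields have *type I*, and all others have *type II*.

A word is a *I-word* if $u=\alpha_i$ in each record. It is a *II-word* if, in each record, $v=\beta_i$ and $\langle u,v\rangle$ encodes a pair of pointers, with the forward pointer giving the column of the next record of the word. Each block has exactly one word of both kinds, namely its portion of the chain. We call this the *true word* $\sigma_e^*$.

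A *successor* of a II-word is a II-word of the next block whose first column is the last forward pointer of the given word. A *predecessor* is a II-word of the previous block whose first column is the first backward pointer of the given word. Block $0$ consists of one dummy word, regarded as true. It is the predecessor of the II-words of block $1$, and its successors are those beginning in column $1$.

The order of the fields implies two facts.

* A I-word, or the zero word, can first differ from a true word only at a position of type II.
* A successor or predecessor of a true word can first differ from the true word of its own block only at a position of type I.

*Penalties.* For a word $\omega$ put $p_j(\omega)=\sum_{k\le j}D^{1-k}\omega_k$ and $p=p_J$. Define $P_0=0$ and

$$P_j(\sigma,\omega)=D^{2j}\|p(\omega)-p_j(\sigma)\|^2\qquad(1\le j\le J).$$

If the words agree in their first $j$ letters, then $P_j\le2$. If they first differ at position $i\le j$, then

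$$D^{2(j-i+1)}/25\le P_j(\sigma,\omega)\le9D^{2(j-i+1)}. \tag{11}$$

Consequently

$$P_{j\pm1}(\sigma,\omega)\le\Lambda\bigl(P_j(\sigma,\omega)+1\bigr). \tag{12}$$

*The two functions.* Use two *registers*, each a copy of $E_{m+1}$, one for even blocks and one for odd blocks. A word $\omega$ is stored as $(p(\omega),\|p(\omega)\|^2)$. Then $P_j(\sigma,\cdot)$ extends to an affine function $P_j(\sigma)$ of the register belonging to the block of $\sigma$. For the dummy word this function is zero.

A *vertex* is a stored pair of I-words of consecutive blocks, or a pair of zero words. One further coordinate is $\tau/(2\bar t)$, where $\tau$ is the clock. Let $\Omega$ be the product of the convex hull of the vertices and the interval $0\le\tau\le2\bar t$, with any remaining coordinate zero. Then $0\in\Omega\subset3S$, and $\Omega$ depends only on $\alpha$.

Let $g(\tau)$ equal $\tau^2$ on $[0,2\bar t]$, continued by its tangent lines. Below, $(t-\tau)^2$ stands for $t^2-2t\tau+g(\tau)$. We introduce two kinds of *pieces*.

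A *forward piece* of level $e$ is specified by a II-word $\sigma$ of block $e$, called its *key*, and an integer time $t=t_e+j\in[0,\bar t]$ with $|j|\le J$. It also has a second word $\sigma'$, which is a successor of $\sigma$ if $j>0$ and a predecessor if $j<0$. The piece is

$$V=H+\Gamma t-(t-\tau)^2-P,\qquad P=P_J(\sigma)+P_{|j|}(\sigma').$$

We call $P$ its penalty. Using true words gives one *true piece* for each time. The two descriptions at time $t_e+J$ define the same function.

The *return pieces* are

$$V=-\Gamma t-(t-\tau)^2,\qquad t=0,1,\dots,2\bar t .$$

Each $V+g$ is affine. All the functions $V$, $V+g$ and $g$ are Lipschitz with constant $G'=5D^{2J}+8\bar t^{\,2}$. Set

$$f_1=g+2G'\operatorname{dist}(\cdot,\Omega),\qquad h=\max_V\,(V+g).$$

Solver I knows $f_1$ and solver II knows $h$.

For any subgradient $w$ of $h$, projection onto $\Omega$ does not increase $f_1-\langle w,\cdot\rangle$. Also $f(0)-\inf f\le H+\Gamma\bar t\le N/4$. By (10) and $N^2\le\kappa$ we have $36G'\le\kappa$. Shrinking the space by a factor $3$ and multiplying the values by $4\varepsilon$ therefore gives a pair in our class. It remains to study the $1/4$-critical points of the unscaled pair.

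Fix $\bar x\in\Omega$, with clock $\tau$. Call a piece *leading* if its value at $\bar x$ is within $1/2$ of the largest. We prove the following claim in four steps.

> If no leading forward piece has level $\bar e$, there is a point $y\in\Omega$ with $V(y)\ge V(\bar x)+1$ for every leading piece $V$.

Represent the registers of $\bar x$ as the mean of a random vertex. Penalties at $\bar x$ are then expectations. Write $\varphi(t)=\Gamma t-(t-\tau)^2$.

*(a) The keys.* Comparison with the return piece of time $\lfloor\tau\rfloor$ shows that a leading forward piece satisfies

$$P+(t-\tau)^2\le H+2+\Gamma(t+\tau)\le N. \tag{13}$$

Suppose its level is positive. By (11), any word other than the key incurs a key penalty of at least $D^{2r+2}/25\ge10N$. Thus the key occupies its register with probability at least $0.9$. It is therefore a I-word, and hence true. Any two such keys occur together in some vertex, so their levels differ by at most one.

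Since $J\ge H$, inequality (13) also gives $|t-\tau|\le\max\{t,\tau,J\}/10$. Level $0$ has $t\le J$, while levels $e\ge2$ have $t\ge3J$, so these cannot both lead. Hence the leading forward pieces have one level or two consecutive levels. If there is any such piece, we also obtain $\tau\le2\bar t-1$.

*(b) The second words.* Let a leading forward piece have second term $P_j(\sigma')$, with value $P'$ at $\bar x$. Let $\sigma^*$ be the true word of the block of $\sigma'$. We show that

$$\mathbb E P_j(\sigma^*,\omega)\le2P',\qquad P_j(\sigma',\sigma^*)\le0.6P'+2. \tag{14}$$

This is clear if $\sigma'$ and $\sigma^*$ agree in their first $j$ letters. Otherwise they first differ at a position $i\le j$ of type I. Put $A=D^{2(j-i+1)}$. No stored word $\omega$ first differs from $\sigma^*$ at $i$, so there are two cases.

If $\omega$ differs from $\sigma^*$ before $i$, then $P_j(\sigma',\omega)\ge D^2A/25$. Since $D^j\|p_j(\sigma')-p_j(\sigma^*)\|\le3\sqrt A$, the triangle inequality gives $P_j(\sigma^*,\omega)\le(1+31/D)P_j(\sigma',\omega)$.

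If $\omega$ agrees with $\sigma^*$ through position $i$, then $P_j(\sigma',\omega)\ge A/25$ and $P_j(\sigma^*,\omega)\le9A/D^2$.

In both cases

$$P_j(\sigma^*,\omega)-P_j(\sigma',\omega)\le\frac{32}{D}P_j(\sigma',\omega)-\frac A{50}.$$

Taking means proves the first part of (14). The mean of the left side is at least $-1/2$, because the piece is leading. Hence $A\le3200P'/D$, and the second part follows from $P_j(\sigma',\sigma^*)\le9A$.

*(c) A common vertex.* There is a vertex $v$ such that every leading forward piece satisfies

$$P(v)\le0.6P(\bar x)+2. \tag{15}$$

By (14), this holds for a piece whenever $v$ contains the true words of the blocks on which its penalty depends. If the levels lie in $\{0,1\}$, take $v=(\sigma_1^*,\sigma_2^*)$.

Suppose there is a single level $e\ge2$. There cannot be leading times $t'<t_e<t''$. Indeed, $\varphi(t_e)\ge\min\{\varphi(t'),\varphi(t'')\}+1$, and the true piece at $t_e$ has no larger penalty than either. So one of $(\sigma_{e-1}^*,\sigma_e^*)$ and $(\sigma_e^*,\sigma_{e+1}^*)$ serves.

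Finally, suppose the levels are $e$ and $e+1$, with $e\ge1$. Take $v=(\sigma_e^*,\sigma_{e+1}^*)$. Only times outside $[t_e,t_{e+1}]$ need attention, and by symmetry we consider $t'<t_e$. Let $P'$ be the second term of this piece at $\bar x$. The word $\sigma_{e+1}^*$ has probability at least $0.9$, so $P(v)\le P'/0.9$. This settles the case $P'\le1$.

If $P'>1$, comparison with the true piece at $t_e$ gives $\varphi(t')-\varphi(t_e)\ge P'-1/2$. Some leading piece has time $t''\ge t_e+J$, whereas $t_e-t'\le J$. By concavity of $\varphi$,

$$P(\bar x)\ge\varphi(t')-\varphi(t'')-\tfrac12\ge2P'-\tfrac32 .$$

This proves (15).

*(d) The clock.* Consider a leading forward piece with time $t$ and penalty $P=P(\bar x)$. By (14) and (12), the true pieces at $t\pm1$ have penalties at most $\Lambda(2P+1)$. Comparison with them gives

$$|2(t-\tau)-\Gamma|\le2\Lambda(P+1). \tag{16}$$

For $t=0$, the missing comparison is replaced by $\tau\ge0$.

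Let $y$ have registers $v$ and clock $\tau+\lambda$, where $\lambda=\pm1/(10\Lambda)$, so that $\lambda\Gamma=\pm5$. By (15) and (16), the piece gains

$$2\lambda(t-\tau)-\lambda^2+P-P(v)\ge\lambda\Gamma+0.2P-4. \tag{17}$$

If no return piece is leading, take $\lambda>0$. Then $y\in\Omega$ by (a), and every gain is at least $1$.

If some return piece is leading, take $\lambda<0$. Its time $t$ is positive, because the true piece at time $0$ exceeds the return piece at time $0$ by $H$. Comparison with time $t-1$ gives $2(\tau-t)\ge\Gamma-3/2$. Hence $y\in\Omega$, and this return piece gains at least $1$.

In this case all pieces have value at most $1/2$ at $\bar x$. A leading forward piece must then have $P\ge50$. Otherwise (16) would give $|t-\tau|\le76\Lambda$, and its value would be at least $H-(76\Lambda)^2-50>1$. So its gain in (17) is also at least $1$, and the claim is proved.

*Conclusion.* Let $x$ be $1/4$-critical, and let $\bar x$ be its projection onto $\Omega$. For some convex combination $\bar V$ of the pieces which are maximal at $x$,

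$$\bar V(y)\le\bar V(x)-2G'\|x-\bar x\|+\tfrac14\qquad\forall y\in\Omega .$$

Taking $y=\bar x$ gives $G'\|x-\bar x\|\le1/4$, so all these pieces are leading at $\bar x$. We also obtain $\bar V(y)\le\bar V(\bar x)+1/4$ on $\Omega$. By the claim, some leading forward piece has level $\bar e$.

Its key is true, by the first part of (a). By (13) and Jensen's inequality, the $p$-part of the corresponding register of $\bar x$ lies within $D^{-\ell}$ of $p(\sigma_{\bar e}^*)$. That of $x$ lies within $2D^{-\ell}$. Distinct words have codes at least $D^{1-\ell}/5$ apart. Thus the solver who names $x$ can recover $\sigma_{\bar e}^*$, and with it $k_{T+1}$.

Announcing $k_{T+1}$ takes at most two further messages of at most $B$ bits. Theorem 3 gives $R_0(b)+2\ge T$, and (3) follows from (10). ∎

The upper and lower bounds agree in two ranges.

**Theorem 5.** *Let $n\ge5$.*

*(i) If $N^2\le\kappa$ and $Cn\log\kappa\le b\le2^n/N$, then $R_0(b)+2$ and $R(b)+2$ both have order $N$, with absolute constants.*

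*(ii) If $N\ge\log\kappa$ and $N^{Cn^2}\le b\le\kappa^c$, then both have order $N/\log b$, with constants depending only on $n$.*

**Proof.** In (i), either $2^n\le\kappa^{cn}$ and Theorem 4 applies, or $\kappa$ and $N$ are bounded by an absolute constant. The upper bound is Theorem 1.

In (ii), the hypotheses of Theorem 4 hold. For the upper bound, apply Theorem 2 with $t$ a small fixed multiple of $n^{-2}\log b$, and use $\log b\le\log\kappa\le N$. ∎

We have not tried to optimize the constants, and the hard pairs are nonsmooth. The cases $n\le4$ and $N^2>\kappa$ are not settled here. A gap also remains in the dependence on dimension: Theorem 4 limits the saving to a factor of order $1+n^{-1}\log(bN)$, while Theorem 2 attains order $n^{-2}\log b$ in the range of Theorem 5(ii).
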